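\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\BO}{\mathrm{BO}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{frontmatter}

\title{Powers of noncentral chi-square variables in Bondesson's class: a threshold at exponent \(3/2\)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The noncentral chi-square law lies in Bondesson's class of generalized convolutions of exponential mixtures. For positive noncentrality it has no hyperbolically completely monotone density and is not a generalized gamma convolution, so the known theorems on powers do not apply to it. We ask which of its powers stay in Bondesson's class. For any fixed degrees of freedom \(\mu>0\) and any real \(q\ne0\), we prove that the \(q\)-th power lies in this class for every noncentrality \(\lambda\ge0\) if and only if
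\[
q<0,\qquad q=1,\qquad\text{or}\qquad q\ge3/2.
\]
All these powers, and the logarithm, are therefore infinitely divisible. For \(q\ge3/2\), the power is self-decomposable exactly when \(\lambda\le\mu\). The proof is a Sturm-type argument for a parabolic equation that the Laplace transform satisfies along each complex ray. For \(1<q<3/2\), zeros of a Wright function exclude Bondesson's class when \(\lambda\) is large. Infinite divisibility in that interval is not decided.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A random variable \(Y\ge0\) belongs to Bondesson's class \(\BO\) if it is infinitely divisible with a completely monotone L\'evy density. This is the smallest class of laws that contains all mixtures of exponential laws and is closed under convolution and weak limits \citep{Bondesson1981}. Equivalently,
\begin{equation}
h(s)=-\log\E e^{-sY}
\end{equation}
is a complete Bernstein function. This means that \(h\ge0\) on \((0,\infty)\) and that \(h\) extends holomorphically to \(\Omega=\mathbb C\setminus(-\infty,0]\), with \(\Im h\ge0\) in the upper half-plane. Such functions form a convex cone that is closed under finite pointwise limits; see \citet[Chapters~6, 7 and~9]{SSV}. The generalized gamma convolutions (GGCs) are the members of \(\BO\) whose L\'evy density remains completely monotone after multiplication by \(x\).

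Infinite divisibility of a power \(Y^q\) is usually proved through hyperbolic complete monotonicity (HCM). If \(Y\) has an HCM density, then \(Y^q\) is a GGC for all \(|q|\ge1\) \citep[Chapter~5]{Bondesson1992}. This covers gamma variables, for which \citet[Theorem~4]{BoschSimon} added the range \(-1<q<0\). Thus a central chi-square variable has its \(q\)-th power in \(\BO\) whenever \(q\notin(0,1)\). Proofs that all GGCs are stable under powers \(q\ge1\) have recently been proposed by \citet{Sjodin} and by \citet{WangYin}.

Now let \(\chi^2_{\mu,\lambda}\) be a chi-square variable with \(\mu>0\) degrees of freedom and noncentrality \(\lambda\ge0\). It is infinitely divisible \citep{IsmailKelker} and belongs to \(\BO\) \citep{Bondesson1981}. \citet[Section~4.2]{Baricz} asked when its density is HCM, and \citet{Salazar} showed that this happens only for \(\lambda=0\). The law is not a GGC for \(\lambda>0\) either, as one sees from its L\'evy density
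\begin{equation}
\left(\frac{\mu}{2x}+\frac\lambda4\right)e^{-x/2}.
\end{equation}
So none of the results above applies to its powers. This raises the question of whether the main consequence of HCM outlives the property itself: which powers of \(\chi^2_{\mu,\lambda}\) belong to \(\BO\) for all \(\lambda\)? We know of no published proof of infinite divisibility for any power \(q\notin\{0,1\}\) with \(\lambda>0\).

The answer has a gap. All negative exponents survive, and so do all exponents \(q\ge3/2\), but the interval \(1<q<3/2\) is lost. For \(q\ge3/2\) and \(\lambda>\mu\) the resulting laws are not self-decomposable, so no criterion for GGCs can reach them.

The usual way to prove membership in \(\BO\) is to show that the Laplace transform has no zeros in \(\Omega\) and to control its argument. Here no convenient formula for the transform is available. However, along each ray in \(\Omega\) it solves a real parabolic equation in which the noncentrality is the space variable. We turn the ray from the positive to the negative axis and show that there is no first angle at which the required sign fails. The exponent \(3/2\) comes from the behavior at infinity, where the transform reduces to a Wright function.

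\section{Main results}

For \(a>0\) and \(\theta\ge0\), let \(X_{a,\theta}\) have density
\begin{equation}
e^{-\theta}x^{a-1}e^{-x}F_a(\theta x),
\qquad
F_a(y)=\sum_{j=0}^\infty\frac{y^j}{j!\,\Gamma(a+j)},
\end{equation}
on \((0,\infty)\). Then \(\chi^2_{\mu,\lambda}\) has the law of \(2X_{\mu/2,\lambda/2}\), and the scale factor plays no role. For a fixed real \(q\neq0\), write
\begin{equation}
\phi_a(\theta,s)=\E\exp(-sX_{a,\theta}^q),
\qquad
h(\theta,s)=-\log\phi_a(\theta,s).
\end{equation}

\begin{proposition}[Parabolic equation]
\label{prop:pde}
For \(a,s>0\) and \(\theta\ge0\), we have \(\partial_\theta\phi_a=\phi_{a+1}-\phi_a\) and
\begin{equation}
\label{eq:pde}
qs\,\partial_s\phi_a
=\theta\,\partial_\theta^2\phi_a+(a+\theta)\,\partial_\theta\phi_a.
\end{equation}
\end{proposition}

\begin{proof}
Put \(f_j=\phi_{a+j}(0,s)\), and let \(\Pi\) be Poisson with mean \(\theta\). Then \(\phi_a=\E f_\Pi\), and \(\partial_\theta\) acts on such expectations as the forward difference \(\Delta\). This gives the first identity. Integration by parts in the gamma integral gives \(qs\,\partial_sf_j=(a+j)\Delta f_j\). Since
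\[
\E[\Pi\,\Delta f_\Pi]=\theta\,\E[\Delta f_{\Pi+1}]
=\theta\,\E[\Delta f_\Pi+\Delta^2f_\Pi],
\]
equation \eqref{eq:pde} follows.
\end{proof}

\begin{theorem}[Classification of the exponents]
\label{thm:main}
Fix \(a>0\).
\begin{enumerate}
\item[(i)] If \(q<0\), \(q=1\) or \(q\ge3/2\), then \(X_{a,\theta}^q\in\BO\) for every \(\theta\ge0\).
\item[(ii)] If \(1<q<3/2\), then \(X_{a,\theta}^q\notin\BO\) for all sufficiently large \(\theta\).
\item[(iii)] If \(0<q<1\), then \(X_{a,\theta}^q\) is not infinitely divisible for any \(\theta\ge0\).
\end{enumerate}
\end{theorem}

The case \(q=1\) is Bondesson's, and (iii) is a standard tail argument. The rest of (i) comes from a stronger fact: the Laplace exponent changes with the noncentrality by complete Bernstein increments.

\begin{theorem}[Increments in the noncentrality]
\label{thm:increment}
Let \(a>0\), \(\theta\ge0\), and either \(q<0\) or \(q\ge3/2\). Then
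\begin{equation}
N(\theta,s)=\sgn(q)\,\partial_\theta h(\theta,s)
=\sgn(q)\left(1-\frac{\phi_{a+1}(\theta,s)}{\phi_a(\theta,s)}\right)
\end{equation}
is a complete Bernstein function of \(s\).
\end{theorem}

Both theorems are proved in Section~\ref{sec:proof}.

\begin{corollary}[Gaussian powers and the logarithm]
Let \(Z\) be a standard Gaussian vector in \(\mathbb R^d\), \(d\ge1\), and let \(p\ne0\). Then \(|Z+\mathbf m|^p\in\BO\) for every \(\mathbf m\in\mathbb R^d\) if and only if \(p<0\), \(p=2\) or \(p\ge3\). Moreover, \(\log\chi^2_{\mu,\lambda}\) is infinitely divisible for all \(\mu>0\) and \(\lambda\ge0\).
\end{corollary}

\begin{proof}
For the first claim take \(a=d/2\), \(\theta=|\mathbf m|^2/2\) and \(q=p/2\). For the second, the infinitely divisible variables \((X_{a,\theta}^q-1)/q\) converge to \(\log X_{a,\theta}\) as \(q\uparrow0\).
\end{proof}

\begin{corollary}[Self-decomposability range]
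\label{cor:sd}
Let \(q\ge3/2\). Then \((\chi^2_{\mu,\lambda})^q\) is self-decomposable if and only if \(\lambda\le\mu\).
\end{corollary}

\begin{proof}
A law on \([0,\infty)\) with Laplace exponent \(h\) is self-decomposable if and only if \(sh'(s)\) is a Bernstein function \citep[Section~V.2]{SteutelVanHarn}. Put \(R_a=\phi_{a+1}/\phi_a\). By Theorem~\ref{thm:increment}, the positive functions \(R_a\) and \(R_{a+1}\) are completely monotone in \(s\). Proposition~\ref{prop:pde} gives
\begin{equation}
qs\,\partial_sh=a-(a-\theta)R_a-\theta R_aR_{a+1}.
\end{equation}
If \(\theta\le a\), this nonnegative function has a completely monotone derivative. Suppose \(\theta>a\). As \(s\to\infty\), \(\phi_a\) is asymptotic to a positive multiple of \(s^{-a/q}\), so \(R_a,R_{a+1}\to0\). The right side then approaches \(a\) strictly from above, so it is not increasing.
\end{proof}

\section{The Laplace transform in the cut plane}
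\label{sec:saddle}

We use the following standard properties of \(F_b(z^2)=z^{1-b}I_{b-1}(2z)\), \(b>0\) \citep[Sections~10.21 and~10.40]{DLMF}. The zeros \(-y_j\) of \(F_b\) are negative, \(y_j\asymp j^2\), and
\begin{equation}
\label{eq:partial}
\frac{F_b'(y)}{F_b(y)}=\frac{F_{b+1}(y)}{F_b(y)}=\sum_{j\ge1}\frac1{y+y_j}.
\end{equation}
For all complex \(z\),
\begin{equation}
\label{eq:besselbound}
|F_b(z^2)|\le C(1+|z|)^{1/2-b}e^{2|\Re z|}.
\end{equation}
In each sector \(|\arg z|\le\pi/2-\delta\), the function \(A(z)=e^{-2z}F_b(z^2)\) has no zeros and is asymptotic to \(z^{1/2-b}/(2\sqrt\pi)\). Hence, uniformly in such a sector,
\begin{equation}
\label{eq:slow}
|A(z)|\asymp(1+|z|)^{1/2-b},
\qquad
A(wz)/A(z)\to1\quad(w\to1).
\end{equation}

Let either \(q>1\) and \(\nu>0\), or \(q<0\) and \(\nu\in\mathbb R\). Define
\begin{equation}
J_{\nu,b}(\theta,s)=\int_0^\infty x^{\nu-1}e^{-x-sx^q}F_b(\theta x)\dd x.
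\end{equation}
By Cauchy's theorem, \(J_{\nu,b}\) extends holomorphically to \((\theta,s)\in\mathbb C\times\Omega\) on moving the path on the Riemann surface of the logarithm. For \(q>1\), the path must reach infinity in a direction with \(|\arg(sx^q)|<\pi/2\). For \(q<0\), it must leave \(0\) in such a direction and reach infinity in a direction with \(|\arg x|<\pi/2\). We call these paths admissible. Integration by parts, using \((x^aF_{a+1}(\theta x))'=x^{a-1}F_a(\theta x)\), gives
\begin{equation}
\label{eq:J}
\phi_a=e^{-\theta}J_{a,a},
\qquad
\phi_a-\phi_{a+1}=qs\,e^{-\theta}J_{a+q,a+1}.
\end{equation}
These identities and Proposition~\ref{prop:pde} persist on \(\mathbb C\times\Omega\).

For the rest of this section, \(q\ge3/2\) or \(q<0\). We fix \(\beta_0\in(0,\pi)\) and assume that \(\beta=\arg s\) satisfies \(|\beta|\le\beta_0\). The positive constants \(c,C\), and those implicit in \(\asymp\), do not depend on \(\theta\) or \(s\).

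\begin{lemma}[A trinomial root]
\label{lem:root}
Let \(n\ge1\) be real. The equation \(v^n(v-1)=\sigma\) has a holomorphic solution \(v\) on \(\Omega\) such that \(v>1\) on \((0,\infty)\) and
\[
\Re v>\frac n{n+1},\qquad n\arg v+\arg(v-1)=\arg\sigma.
\]
If \(\arg\sigma\ge0\), then \(0\le\arg v\le(\arg\sigma)/(n+1)\). For \(|\arg\sigma|\le\beta_0\),
\begin{equation}
\label{eq:vsize}
\Re v-\frac n{n+1}\asymp|v|\asymp(1+|\sigma|)^{1/(n+1)}.
\end{equation}
\end{lemma}

\begin{proof}
Consider \(f(v)=n\log v+\log(v-1)\) on the half-plane \(\Re v>n/(n+1)\), slit along the real axis up to \(1\). There \(f'\ne0\). On the slit, \(|\Im f|=\pi\). At a point of the vertical boundary with argument \(\varphi>0\),
\[
\Im f=n\varphi+\pi-\arctan(n\tan\varphi)\ge\pi,
\]
because \(n\ge1\). The lower boundary is symmetric. Also \(|\Re f|\to\infty\) at \(1\) and at infinity. Thus \(f\) is a proper local biholomorphism over the strip \(|\Im f|<\pi\), and hence a covering of it. The inverse of \(f\) on \((1,\infty)\) therefore extends to the strip, and we set \(v=f^{-1}(\log\sigma)\).

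The arguments of \(v\) and \(v-1\) have the same sign, and \(|\arg v|\le|\arg(v-1)|\). This gives the bound on \(\arg v\). Finally, \(v\to1\) as \(\sigma\to0\), while \(|v|\sim|\sigma|^{1/(n+1)}\) and \(|\arg v|\le\beta_0/2\) as \(\sigma\to\infty\). Compactness gives \eqref{eq:vsize}.
\end{proof}

Put \(m=\sqrt\theta\) and \(x=r^2\). Then
\begin{equation}
\label{eq:Jr}
J_{\nu,b}=2\int r^{2\nu-1}A(mr)e^{G(r)}\dd r,
\qquad
G(r)=2mr-r^2-sr^{2q}.
\end{equation}
We have \(G'=2(m-M)\), where \(M(r)=r+qsr^{2q-1}\). For \(t>0\), Lemma~\ref{lem:root} gives a solution of \(M(r(t))=t\):
\begin{equation}
\label{eq:curve}
\begin{aligned}
r(t)&=t/v(qst^n), & n&=2q-2, && \text{if } q\ge3/2,\\
r(t)&=t\,v(|q|st^{-n-1}), & n&=1-2q, && \text{if } q<0.
\end{aligned}
\end{equation}
Its limit at \(t=0\) is \(r(0)=0\) in the first case and \(r(0)=(|q|s)^{1/(n+1)}\) in the second. The saddle point is \(r_*=r(m)\). Put \(\ell=|r(0)|\), \(L=m+\ell\) and \(\Lambda=L|r_*|\). By \eqref{eq:vsize},
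\begin{equation}
\label{eq:Lambda}
\Lambda\asymp
\begin{cases}
\min\{\theta,(\theta^q/|s|)^{1/(2q-1)}\},&q\ge3/2,\\
\theta+|s|^{1/(1-q)},&q<0.
\end{cases}
\end{equation}

\begin{proposition}[Uniform saddle approximation]
\label{prop:saddle}
Let \(\nu,b>0\). As \(\Lambda\to\infty\), uniformly for \(\theta\ge0\) and \(|\beta|\le\beta_0\),
\begin{equation}
\label{eq:saddle}
J_{\nu,b}=(1+o(1))\,2\sqrt{\pi r'(m)}\;
r_*^{2\nu-1}e^{-r_*^2-sr_*^{2q}}F_b(\theta r_*^2).
\end{equation}
In particular, \(J_{\nu,b}\ne0\) for large \(\Lambda\). If \(q<0\), the same holds for \(\nu\le0\), provided \(|s|\) is bounded away from \(0\).
\end{proposition}

\begin{proof}
By symmetry assume \(\beta\ge0\). We use the curve \(r(t)\) itself as the path. Along it,
\begin{equation}
\label{eq:drop}
G(r_*)-G(r(t))=2\int_m^t(\tau-m)r'(\tau)\dd\tau.
\end{equation}
By \eqref{eq:besselbound}, the integrand in \eqref{eq:Jr} is everywhere bounded by
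\[
C|r|^{2\nu-1}(1+m|r|)^{1/2-b}e^{g(r)},
\qquad
g(r)=2m|\Re r|-\Re(r^2+sr^{2q}).
\]
Note that \(g=\Re G\) where \(\Re r\ge0\).

\smallskip
\emph{Step 1: the path for \(q\ge3/2\).}
Here \(1/r'=M'=(n+1)v-n\). By \eqref{eq:vsize}, \(\Re r\asymp|r|\) and
\begin{equation}
\label{eq:pos}
\Re r'(t)\asymp|r'(t)|\asymp|r(t)|/t\asymp(1+|s|t^n)^{-1/(n+1)}.
\end{equation}
As \(t\to\infty\), \(\arg(sr^{2q})\to-\beta/(2q-1)\). So the curve \(r(t)\), \(t>0\), is admissible.

\smallskip
\emph{Step 2: the path for \(q<0\).}
Here \(n>1\), \(r^n(r-t)=|q|s\), and \(1/r'=n+1-nt/r\). Continue the curve to negative \(t\), and write \(\rho=\Re r\) and \(\rho_0=\rho(0)\asymp\ell\). While \(t\le0\) and \(\rho>0\), we have \(\Re(1/r')>2\), so \(0<\rho'<1/2\). We also have \(|r-t|\ge\max\{|r|,|t|\}\), so \(|r|\le\ell\) and \(|t|\le\ell^{n+1}|r|^{-n}\). Hence \(\rho\) takes the value \(\rho_1=\rho_0/4\) at some \(t_1<0\) with \(|t_1|\asymp\ell\). Using \eqref{eq:vsize} for \(t>0\), we obtain
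\begin{equation}
\label{eq:neg}
\Re r'(t)\asymp|r'(t)|\asymp1,
\qquad
\Re r(t)\asymp|r(t)|\asymp|t|+\ell
\qquad(t\ge t_1).
\end{equation}

Let \(r_1=r(t_1)\). Since \(n\arg r_1+\arg(r_1-t_1)=\beta\) and both terms have the same sign, \(0\le\arg r_1\le\beta/n\). Join \(r_1\) to \(0\) by the arc \(|r|=|r_1|\) up to the argument \(\beta/(2|q|)\), followed by a radial segment. Together with \(r(t)\), \(t\ge t_1\), this forms an admissible path.

On the two added pieces, \(|r|\le|r_1|\) and \(\Re(sr^{2q})\ge\Re(sr_1^{2q})\). Since \(-\Re(r^2)=|r|^2-2(\Re r)^2\) and \(2mu-2u^2\le m^2/2\) for real \(u\), it follows that on these pieces
\[
g(r)\le g(r_1)+\tfrac12m^2-2m\rho_1+2\rho_1^2.
\]
Next integrate \eqref{eq:drop} by parts, and use \(\rho'<1/2\) on \([t_1,0]\) and \(\rho(\tau)\ge n\tau/(n+1)\) for \(\tau>0\). This gives
\[
g(r_*)-g(r_1)=2\int_{t_1}^m(\rho(\tau)-\rho_1)\dd\tau
\ge2(\rho_0-\rho_1)^2+\frac{n}{n+1}m^2-2m\rho_1.
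\]
Therefore, on the added pieces,
\begin{equation}
\label{eq:gap}
g(r_*)-g(r)\ge\rho_0^2+\left(\frac n{n+1}-\frac12\right)m^2\ge c\Lambda.
\end{equation}
On the radial segment we may add \(|s|(|r|^{2q}-|r_1|^{2q})\) to this lower bound.

\smallskip
\emph{Step 3: Laplace's method.}
Write \(t=m+L\xi\). In both cases \(L^2|r'(m)|\asymp\Lambda\), and \eqref{eq:drop}--\eqref{eq:neg} give
\begin{equation}
\label{eq:decay}
g(r_*)-g(r(t))\ge c\Lambda\min\{\xi^2,|\xi|\}.
\end{equation}
Fix a small \(\delta>0\). For \(\xi\ge-\delta\), we have \(c\le|r(t)/r_*|\le C(1+|\xi|)\) and \(|r'(t)|\le C|r'(m)|\). Also \(M''=(2q-2)(M'-1)/r\) and \(|M'|\ge c\), so
\[
|r''/r'|\le C|r'/r|\le C/L\qquad(|\xi|\le\delta).
\]
Thus \(r(t)/r_*\) and \(r'(t)/r'(m)\) tend uniformly to \(1\) as \(\xi\to0\).

Put \(\xi=\eta/\sqrt\Lambda\) and divide the integrand by its value at \(\eta=0\). By \eqref{eq:slow} and \eqref{eq:drop}, the quotient is \(e^{-\omega\eta^2}+o(1)\) for bounded \(\eta\). Here \(\omega=L^2r'(m)/\Lambda\) stays in a compact subset of the open right half-plane. By \eqref{eq:decay}, the quotient is dominated by \(C(1+|\eta|)^Ce^{-c\min\{\eta^2,|\eta|\}}\). So the part \(\xi\ge-\delta\) contributes the right side of \eqref{eq:saddle}, whose modulus is at least \(c\Lambda^{-C}|r_*|^{2\nu}e^{g(r_*)}\).

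On the rest of the path, \(|r|\le C|r_*|\), and \(g\le g(r_*)-c\Lambda\) by \eqref{eq:gap} and \eqref{eq:decay}. Along the curve, \(|r|\asymp\Re r\) and \(|\mathrm dr|\asymp\mathrm d\Re r\). For \(\nu>0\), the integral of \(|r|^{2\nu-1}|\mathrm dr|\) over the rest of the path is therefore \(O(|r_*|^{2\nu})\). Its contribution to \eqref{eq:Jr} is
\[
O\bigl(\Lambda^Ce^{-c\Lambda}|r_*|^{2\nu}e^{g(r_*)}\bigr),
\]
which is negligible. If \(q<0\) and \(|s|\ge c\), this estimate also holds for \(\nu\le0\). Indeed, \(|r_*|^2\asymp\Lambda\), we have \(|r|\ge c\) on the curve and on the arc, and the additional term after \eqref{eq:gap} keeps the integral over the segment bounded.
\end{proof}

\section{The Wright-zero obstruction}

In this section \(q>1\) and \(\alpha=1/q\). Rescaling the integral gives, for \(s\in\Omega\) and \(z=s^{-\alpha}\),
\begin{equation}
\label{eq:U}
\phi_a(\theta,s)=e^{-\theta}z^aU(z,\theta z),
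\qquad
U(z,\zeta)=\int_0^\infty y^{a-1}e^{-y^q-zy}F_a(\zeta y)\dd y.
\end{equation}
The function \(U\) is entire in both variables. Large values of \(|s|\) are governed by the generalized Wright function
\begin{equation}
\Xi(\zeta)=U(0,\zeta)=\sum_{j\ge0}c_j\zeta^j,
\qquad
c_j=\frac{\alpha\,\Gamma(\alpha(a+j))}{j!\,\Gamma(a+j)}.
\end{equation}
For \(a=1/2\), \(\Xi(-k^2/4)\) is a multiple of the Fourier transform of \(e^{-|x|^{2q}}\), whose zeros were studied by \citet{Polya}. We need a bound valid for every zero. To obtain one we regard \(\Xi\) as an eigenfunction of a self-similar operator, as \citet{Patie} does for series of this kind, and estimate the numerical range.

\begin{lemma}[A sector containing all zeros]
\label{lem:sector}
Every zero of \(\Xi\) satisfies \(|\arg(-\zeta)|\le\alpha\pi/2\).
\end{lemma}

\begin{proof}
Define
\[
(\mathcal Kf)(t)=\frac1{\Gamma(\alpha)}\int_0^1f(ty^\alpha)\,y^{\alpha(a-1)}(1-y)^{\alpha-1}\dd y.
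\]
For \(\Re u>-a\), this operator multiplies \(t^u\) by
\[
K(u)=\frac{\Gamma(w+1-\alpha)}{\Gamma(w+1)},\qquad w=\alpha(a+u).
\]
Let \(\psi=\Gamma'/\Gamma\), and suppose \(\Im w>0\). The function \(\Im\psi(w+\tau)=\sum_{j\ge0}\Im w/|w+\tau+j|^2\) is positive and decreasing for \(\tau\ge0\). Hence
\[
0<-\arg K(u)=\int_{1-\alpha}^1\Im\psi(w+\tau)\dd\tau
\le\alpha\int_0^1\Im\psi(w+\tau)\dd\tau=\alpha\arg w.
\]
By symmetry, \(|\arg K(u)|\le\alpha\pi/2\) for \(\Re u>-a\). On \(L^2((0,\infty),t^{a-1}\mathrm dt)\), the operator \(\mathcal K\) is bounded and has Mellin multiplier \(K(-a/2+i\omega)\), \(\omega\in\mathbb R\). By Plancherel's theorem, \(\langle\mathcal Kg,g\rangle\) lies in the closed sector \(|\arg|\le\alpha\pi/2\) for every \(g\) in this space.

Now suppose \(\Xi(\zeta)=0\). Put \(f(t)=\Xi(\zeta t)\) and \(Df=tf'\). The coefficients satisfy \(j(j+a)K(j)c_j=c_{j-1}\), which means that
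\[
(t^a\mathcal KDf)'=\zeta t^af.
\]
Multiply by \(\bar f\) and integrate by parts over \([0,1]\). Since \(f(1)=0\),
\[
-\zeta\int_0^1|f|^2t^a\dd t
=\int_0^1(\mathcal KDf)\,\overline{Df}\;t^{a-1}\dd t
=\langle\mathcal Kg,g\rangle,
\qquad g=\mathbf 1_{[0,1]}Df.
\]
The last equality holds because \((\mathcal Kg)(t)\) depends only on the values of \(g\) in \([0,t]\). Thus \(-\zeta\) lies in the sector.
\end{proof}

\begin{lemma}[Sharpness of the sector]
\label{lem:sharp}
Let \(1<q<2\) and \(\pi-\alpha\pi/2<\gamma<\pi\). Then \(\Xi\) has a zero with \(|\arg\zeta|<\gamma\).
\end{lemma}

\begin{proof}
Summing the residues at \(u=0,-1,\dots\) verifies the Mellin--Barnes formula
\[
\Xi(-\xi)=\frac\alpha{2\pi i}\int_{\Re u=a/2}
\frac{\Gamma(u)\Gamma(\alpha(a-u))}{\Gamma(a-u)}\,\xi^{-u}\dd u,
\qquad|\arg\xi|<\frac{\alpha\pi}2.
\]
In vertical strips the gamma quotient decays like \(e^{-\alpha\pi|\Im u|/2}\), up to a power. Its first pole to the right of the line is \(u=a+q\), since \(q\) is not an integer. Moving the line past this pole gives
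\begin{equation}
\label{eq:algebraic}
\Xi(-\xi)\sim C_0\,\xi^{-a-q},\qquad C_0\ne0,
\end{equation}
as \(\xi\to\infty\) along each ray with \(|\arg\xi|<\alpha\pi/2\).

Stirling's formula gives \(\log c_j=-(2-\alpha)j\log j+O(j)\). With \(\varrho=1/(2-\alpha)\), it follows that \(\log|\Xi(\zeta)|\le C(1+|\zeta|^\varrho)\), and that \(\log\Xi(R)\ge cR^\varrho\) for large \(R>0\).

Suppose that \(\Xi\) has no zero in \(|\arg\zeta|<\gamma\). Then the functions \(R^{-\varrho}\log|\Xi(R\zeta)|\) are harmonic there. For large \(R\) they are locally uniformly bounded above and at least \(c\) at \(\zeta=1\). By Harnack's inequality, they converge along a sequence \(R\to\infty\) to a harmonic function that is positive at \(1\). By \eqref{eq:algebraic}, this limit vanishes on the open set \(\pi-\alpha\pi/2<\arg\zeta<\gamma\). This is impossible.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:increment}}
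\label{sec:proof}

Until the proof of Theorem~\ref{thm:main}, assume \(q\ge3/2\) or \(q<0\). Write \(\phi=\phi_a\) and
\begin{equation}
W(\theta,s)=-\sgn(q)\,\Im\bigl(\bar\phi\,\partial_\theta\phi\bigr).
\end{equation}
Thus \(W>0\) if and only if \(\phi\ne0\) and \(\Im N>0\). For \(\beta_0\in(0,\pi)\) and \(T>0\), let
\begin{equation}
\mathcal D_T=\{(\theta,s):\ \theta\ge0,\ |s|^{1/q}\le T,\ 0<\arg s\le\beta_0\}.
\end{equation}
Along a ray, \eqref{eq:pde} is a forward parabolic equation in the time \(\log|s|^{1/q}\). We control the sign of \(W\) at early times and for large \(\theta\). At the final time we only need \(\phi\ne0\).

\begin{lemma}[Boundary behavior]
\label{lem:boundary}
Fix \(\beta_0\in(0,\pi)\).
\begin{enumerate}
\item[(a)] For each \(T>0\), the set \(\{(\theta,s)\in\mathcal D_T:W\le0\}\) is compact.
\item[(b)] If \(T\) is large, then \(\phi\ne0\) for \(\theta\ge0\), \(|s|^{1/q}\ge T\) and \(|\arg s|\le\beta_0\).
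\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:J}, \(\Im N\) has the sign of \(\Im Q\), where
\[
Q=\frac N{1-N}=qs\,\frac{J_{a+q,a+1}}{J_{a+1,a+1}}\quad(q\ge3/2),
\qquad
Q=N=|q|s\,\frac{J_{a+q,a+1}}{J_{a,a}}\quad(q<0).
\]
Within \(\mathcal D_T\), the pair \((\theta,|s|)\) can leave the compact subsets of \([0,\infty)\times(0,\infty)\) in three regimes. We show that in each of them \(\phi\neq0\) eventually, and
\begin{equation}
\label{eq:Q0}
Q=(1+o(1))Q_0,\qquad c\beta\le\arg Q_0\le\beta,
\end{equation}
where \(\beta=\arg s\) and \(Q_0\) is holomorphic in \(s\) and positive for \(s>0\).

First let \(q\ge3/2\) and \(\theta\to\infty\). Since \(|s|\) is bounded, \(\Lambda\to\infty\). Proposition~\ref{prop:saddle} gives \(Q_0=qsr_*^{n}=v-1\), with \(v=v(qsm^n)\). Its argument lies in \([\beta/(n+1),\beta]\) by Lemma~\ref{lem:root}.

Next let \(q\ge3/2\) and \(s\to0\), with \(\theta\) bounded. Integrate along \(\arg x=-\beta/(1+q)\), where both \(x\) and \(sx^q\) have argument of modulus at most \(\beta_0/2\). Dominated convergence gives \(J_{\nu,b}(\theta,s)\to J_{\nu,b}(\theta,0)>0\) uniformly. So \(Q_0\) is a positive multiple of \(s\).

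Finally let \(q<0\) and \(\theta+|s|\to\infty\). Now \(|s|\ge T^q\) and \(\Lambda\to\infty\). With \(y=\theta r_*^2\), Proposition~\ref{prop:saddle} and \eqref{eq:partial} give
\[
Q_0=|q|s\,r_*^{-n-1}\cdot\sum_{j\ge1}\frac{r_*^2}{y+y_j}.
\]
Put \(\varphi=\arg r_*\in[0,\beta/(n+1)]\). The first factor has argument \(\beta-(n+1)\varphi\). Each term of the sum has argument in \([0,2\varphi]\) and imaginary part \(|r_*|^2y_j\sin(2\varphi)/|y+y_j|^2\). Since \(2\varphi\le\beta_0\) and \(y_j\asymp j^2\),
\[
\sum_j\frac{y_j}{|y+y_j|^2}\asymp(1+|y|)^{-1/2}\asymp\sum_j\frac1{|y+y_j|}.
\]
So the sum has argument in \([c\varphi,2\varphi]\), and \eqref{eq:Q0} follows.

In all three regimes, \(Q/Q_0\to1\) also holds on a slightly larger symmetric sector and for a larger \(T\). The function \(\log(Q/Q_0)\) is holomorphic in \(\log s\) and real for \(s>0\). By Cauchy's estimate its derivative in \(\log s\) is \(o(1)\), so \(\arg(Q/Q_0)=o(1)\beta\). Hence \(W>0\) on \(\mathcal D_T\) whenever \((\theta,|s|)\) lies outside some compact set \(\mathcal C\).

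It remains to exclude small \(\beta\) over \(\mathcal C\). For \(s>0\), let \(X\) have the law of \(X_{a,\theta}\) tilted by \(e^{-sx^q}\). Then \(\partial_sh=\E X^q\), and \eqref{eq:partial} gives
\[
\partial_sN=\sgn(q)\operatorname{Cov}\Bigl(X^q,\ \sum_j\frac X{\theta X+y_j}\Bigr)>0,
\]
because the sum is strictly increasing in \(X\). Uniformly over \(\mathcal C\),
\[
\Im N(\theta,s)=\beta|s|\,\partial_sN(\theta,|s|)+O(\beta^2),
\]
which is positive for small \(\beta>0\). This proves (a).

(b) By Proposition~\ref{prop:saddle}, we may assume that \(\Lambda\) is bounded.

If \(q\ge3/2\), then \(z=s^{-\alpha}\to0\) as \(T\to\infty\), and \(\zeta=\theta z\) is bounded by \eqref{eq:Lambda}. Moreover,
\[
|\arg\zeta|\le\alpha\beta_0<\pi-\alpha\pi/2,
\]
since \(\alpha\le2/3\). By Lemma~\ref{lem:sector} and \(\Xi(0)>0\), the function \(\Xi\) is bounded away from zero on this compact set of values \(\zeta\). Hence \(U(z,\zeta)\ne0\) for small \(z\), and \eqref{eq:U} applies.

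If \(q<0\), then \(\theta\) is bounded and \(\varepsilon=|s|^{-1/q}\to0\). Integrate from \(0\) along \(\arg x=\beta/|q|\) to the circle \(|x|=\varepsilon\), then along this circle to the positive axis, and then to infinity. On this path \(|e^{-sx^q}|\le e\). The first two pieces contribute \(O(\varepsilon^a)\), and dominated convergence on the third gives \(\phi\to1\) uniformly.
\end{proof}

The next proof examines a multiple zero of a solution through heat polynomials. This technique goes back to Sturm; see \citet{Angenent}. The additional input here is that the time variable may be complex.

\begin{proof}[Proof of Theorem~\ref{thm:increment}]
Fix \(\beta_0\), and take any \(T\) as in Lemma~\ref{lem:boundary}(b). We claim that \(W>0\) on \(\mathcal D_T\). If not, Lemma~\ref{lem:boundary}(a) provides a point \((\theta_0,s_0)\in\mathcal D_T\) with \(W\le0\) and with the least possible argument \(\beta_*=\arg s_0>0\). Within \(\mathcal D_T\) we then have
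\begin{equation}
\label{eq:touch}
W>0\ \text{ if }\arg s<\beta_*,
\qquad
W\ge0\ \text{ if }\arg s=\beta_*,
\qquad
W(\theta_0,s_0)=0.
\end{equation}
The real-analytic function \(W(\cdot,s_0)\) does not vanish identically, again by Lemma~\ref{lem:boundary}(a).

\smallskip
\emph{Case 1: \(\theta_0>0\).}
Put \(u(x,t)=\phi(\theta_0+x,s_0e^{qt/\theta_0})\). This function is holomorphic near \((0,0)\), and \eqref{eq:pde} becomes
\begin{equation}
\label{eq:local}
u_t=\Bigl(1+\frac x{\theta_0}\Bigr)u_{xx}+\frac{a+\theta_0+x}{\theta_0}\,u_x.
\end{equation}
Give \(x\) weight \(1\) and \(t\) weight \(2\). The part of lowest weight in the Taylor series of a nonzero solution of \eqref{eq:local} solves \(P_t=P_{xx}\). It is therefore a multiple of a heat polynomial
\[
P_j(x,t)=\sum_{0\le k\le j/2}\frac{j!}{k!\,(j-2k)!}\,x^{j-2k}t^k.
\]
Here \(P_j(x,-1/2)=H_j(x)\) is the monic Hermite polynomial for the weight \(e^{-x^2/2}\).

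Multiply \(u\) by a constant so that its lowest part is \(P_j\). Write \(u=u_1+iu_2\), where \(u_1\) and \(u_2\) have real Taylor coefficients. Both solve \eqref{eq:local}. For real \((x,t)\), the function \(W\) is a nonzero constant multiple of \(u_1\partial_xu_2-u_2\partial_xu_1\). Hence \(u_2\not\equiv0\), and its lowest part is \(\kappa P_l\) with \(l>j\) and real \(\kappa\ne0\).

Small real \((x,t)\) with \(t\le0\) correspond to points of \(\mathcal D_T\) with \(\arg s=\beta_*\). Evaluate \(W\) at \((\varepsilon x,-\varepsilon^2/2)\) and let \(\varepsilon\downarrow0\). By \eqref{eq:touch}, the nonzero polynomial
\[
H_jH_l'-H_lH_j'=lH_jH_{l-1}-jH_lH_{j-1}
\]
does not change sign on \(\mathbb R\). By orthogonality, its Gaussian integral vanishes unless \(l=j+1\). So \(l=j+1\). If \(j=0\), this gives \(W(\theta_0,s_0)\ne0\), which is false. Thus \(j\ge1\), that is, \(\phi(\theta_0,s_0)=0\). Lemma~\ref{lem:boundary}(b) now shows that \(|s_0|^{1/q}<T\).

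We next find zeros of \(u\) arbitrarily near \((0,0)\), with \(x\) real and \(\Im t\) of either sign. If \(j=1\), then \(u_x(0,0)=1\) and \(\Im u_t(0,0)=2\kappa\ne0\). The implicit function theorem gives zeros at
\[
t=-x/u_t(0,0)+O(x^2),
\]
as required. If \(j\ge2\), then
\[
x^{-j}u(x,\eta x^2)=P_j(1,\eta)+x\bigl(S(\eta)+i\kappa P_{j+1}(1,\eta)\bigr)+O(x^2),
\]
where \(S\) is a real polynomial. The zeros of \(H_j\) are real and simple, and none is a zero of \(H_{j+1}\). Hence \(P_j(1,\cdot)\) has a simple zero \(\eta_0<0\) with \(P_{j+1}(1,\eta_0)\ne0\). The implicit function theorem gives zeros at \(t=\eta(x)x^2\), where \(\eta(0)=\eta_0\) and \(\Im\eta'(0)\ne0\). Again \(\Im t\) changes sign with \(x\).

Since \(\arg s=\beta_*+q\Im t/\theta_0\), we have found a zero of \(\phi\) in \(\mathcal D_T\) with \(\arg s<\beta_*\). This contradicts \eqref{eq:touch}.

\smallskip
\emph{Case 2: \(\theta_0=0\).}
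At \(\theta=0\), equation \eqref{eq:pde} reads
\begin{equation}
\label{eq:N0}
N(0,s)=-\frac{|q|}a\,\frac{s\,\partial_s\phi(0,s)}{\phi(0,s)}.
\end{equation}
If \(\phi(0,\cdot)\) had a zero of order \(j\ge1\) at \(s_0\), we would get
\[
N(0,s_0e^{-i\varepsilon})\sim-\frac{i|q|j}{a\varepsilon}
\qquad(\varepsilon\downarrow0),
\]
contrary to \eqref{eq:touch}. So we may define \(u(x,t)=\phi(x,s_0e^{qt})/\phi(0,s_0)\), which satisfies \(u_t=xu_{xx}+(a+x)u_x\).

Write \(u=u_1+iu_2\) as before, so that \(u_1(0,0)=1\), \(u_2(0,0)=0\) and \(u_2\not\equiv0\). The part \(P\) of \(u_2\) of lowest ordinary degree \(l\ge1\) solves \(P_t=xP_{xx}+aP_x\). It is therefore a nonzero multiple of \(t^lL_l^{(a-1)}(-x/t)\), where \(L_l^{(a-1)}\) is the Laguerre polynomial. The lowest part of \(W\) is a nonzero multiple of \(P_x\), so \(W(0,s_0)=0\) forces \(l\ge2\). But \(L_l^{(a-1)}\) has \(l\) simple positive zeros, so \(P_x(x,-1)\) changes sign on \(x>0\). Evaluating \(W\) at \((\varepsilon x,-\varepsilon)\) for small \(\varepsilon>0\) contradicts \eqref{eq:touch}.

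\smallskip
The claim is proved. Letting \(T\to\infty\) and then \(\beta_0\uparrow\pi\), we find that \(\phi\ne0\) and \(\Im N>0\) throughout the upper half-plane. By conjugation, \(N(\theta,\cdot)\) is holomorphic on \(\Omega\). It is positive on \((0,\infty)\) by \eqref{eq:J}, so it is a complete Bernstein function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) For \(q=1\), the function \(h=a\log(1+s)+\theta s/(1+s)\) is complete Bernstein. For \(q\ge3/2\), the definition of \(N\) and \eqref{eq:N0} give
\[
h(\theta,s)=\frac aq\int_0^1N(0,s\tau)\frac{\mathrm d\tau}\tau+\int_0^\theta N(\vartheta,s)\dd\vartheta.
\]
For \(q<0\), we have \(X_{a,\theta}^q\to0\) in probability as \(\theta\to\infty\), so
\[
h(\theta,s)=\int_\theta^\infty N(\vartheta,s)\dd\vartheta.
\]
In both cases Theorem~\ref{thm:increment} exhibits \(h(\theta,\cdot)\) as a convergent integral of complete Bernstein functions. Hence \(X_{a,\theta}^q\in\BO\).

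(ii) If \(1<q<3/2\), then \(\alpha\pi>\pi-\alpha\pi/2\). By Lemma~\ref{lem:sharp}, \(\Xi\) has a zero \(\zeta_0\ne0\) with \(|\arg\zeta_0|<\alpha\pi\). As \(\theta\to\infty\), \(U(\zeta/\theta,\zeta)\to\Xi(\zeta)\) locally uniformly. By Hurwitz's theorem, for all large \(\theta\) the left side has a zero \(\zeta_\theta\), with \(\zeta_\theta\to\zeta_0\). By \eqref{eq:U}, \(\phi_a(\theta,\cdot)\) vanishes at \((\theta/\zeta_\theta)^q\in\Omega\). The Laplace transform of a law in \(\BO\) is the exponential of a holomorphic function on \(\Omega\), so it has no such zero.

(iii) Since \(\E e^{X_{a,\theta}/2}<\infty\), we have \(\mathbb P(X_{a,\theta}^q>y)\le Ce^{-y^{1/q}/2}\). A nondegenerate infinitely divisible \(Y\ge0\) satisfies \(-\log\mathbb P(Y>y)=O(y\log y)\) \citep[Theorem~26.1]{Sato}. These bounds are incompatible when \(0<q<1\).
\end{proof}

\begin{remark}[Origin of the exponent \(3/2\)]
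The substitution \(\zeta=\theta s^{-1/q}\) maps \(\Omega\) onto a sector of half-angle \(\pi/q\) about the positive axis. The zeros of \(\Xi\) lie in a sector of half-angle \(\pi/(2q)\) about the negative axis. The two sectors do not overlap precisely when \(\pi/q+\pi/(2q)\le\pi\).
\end{remark}

\section{Final remarks}

Every positive noncentrality destroys HCM \citep{Salazar}, yet the powers with \(q<0\) or \(q\ge3/2\) remain in Bondesson's class for all noncentralities. For \(q\ge3/2\), self-decomposability persists exactly up to \(\lambda=\mu\). This is also the condition under which \citet[Theorem~25]{Baricz} obtained the first HCM sign for \(\mu>1\).

Theorem~\ref{thm:main}(ii) concerns Bondesson's class only. The zeros that we construct violate complete monotonicity of a L\'evy density, but they do not rule out its positivity. We have not determined whether \((\chi^2_{\mu,\lambda})^q\) is infinitely divisible for all \(\lambda\) when \(1<q<3/2\), nor the exact set of \(\lambda\) for which it lies in \(\BO\) in that interval.

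\end{document}
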